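# A short proof that the minimum-entropy estimator of location is adaptive

Claude

*Autonomous unpublished manuscript*

**Summary.** Pronzato, Thierry and Wolsztynski (2004) estimate a centre of symmetry by minimizing a truncated kernel estimate of the entropy of the symmetrized residuals. They outline a proof of adaptivity in three steps and leave the last one open. We give a complete elementary proof for the same estimator, over their whole range of bandwidths and under their assumptions: a positive symmetric density with three bounded derivatives, finite entropy and finite Fisher information, a smooth kernel, and a truncation level that grows slowly relative to the tails of the density. The main observation is that the gradient of the criterion at the true value is exactly linear in the signs of the errors. The result extends to nonlinear regression with replications of a finite design.

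**Key words:** Adaptive estimation, entropy, kernel estimate, random signs, symmetric location model

## 1 Introduction

Suppose that we observe

$$Y_i=\bar\theta+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $\bar\theta$ is interior to a compact set $\Theta\subset\mathbb R$ and the errors are i.i.d. with an unknown even density $f$. Write $\ell=f'/f$ and $i(f)=\int\ell^2f$. An estimator $\hat\theta^n$ that does not use $f$ is *adaptive* if $\sqrt n(\hat\theta^n-\bar\theta)$ has the efficient limit law $\mathcal N(0,1/i(f))$. The question goes back to Stein (1956), and adaptive estimators were constructed by Beran (1974, 1978), Stone (1975) and Bickel (1982).

Pronzato, Thierry and Wolsztynski (2004), PTW below, minimize an estimate of the entropy of the symmetrized residuals, which requires neither a preliminary estimator nor sample splitting. Their argument for adaptivity has three steps. For uniform convergence of the criterion they invoke theorems of Dmitriev and Tarasenko (1973) and Newey (1991), and defer the details. They assert uniform convergence of its second derivative under further conditions on $f$, which are not specified. They leave open the asymptotic normality of the gradient. Their study continues in Wolsztynski et al. (2004, 2005), whose full texts we have not consulted. We know of no complete proof of adaptivity for this estimator.

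Efficiency results are available for related kernel likelihoods in regression; see Yuan and De Gooijer (2006). Chen et al. (2017) treat slopes under analyticity conditions, with a criterion from which the location parameter cancels. Liu and Mu (2026) treat a profile likelihood using a kernel of order $q\ge3$ and $2q+1$ derivatives of the density.

We prove all three steps of PTW under the assumptions they list, without the further conditions on $f$. Apart from the central limit theorem and elementary inequalities, the only probabilistic tool is Bernstein's inequality. Two identities keep the proof short. First, the density of the symmetrized residuals solves the wave equation, which gives the curvature of its entropy by integration by parts. This is analogous to de Bruijn's identity for the heat equation (Stam, 1959). Second, the gradient of the criterion is a linear form in the signs of the errors. Its coefficients need only converge in mean square, at any rate, so no U-statistic expansion or higher-order kernel is required.

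Conditioning on absolute values is a classical device from the theory of signed ranks. For conditioning arguments in the construction of efficient one-step estimators, see van der Vaart (1988) and Forrester et al. (2003). Our point is that the device applies to the whole gradient, including the part due to the dependence of the kernel estimate on $\theta$.

Section 2 describes the criterion and its limit. Section 3 states and proves the theorem, and Section 4 treats replicated designs.

## 2 The entropy criterion

We use the assumptions of PTW throughout.

* The density $f$ is even and positive, $f,f',f'',f'''$ are bounded, $-\int f\log f<\infty$ and $i(f)<\infty$. (In PTW, positivity follows from the existence of a finite increasing function $B$ with $B(x)\ge\sup_{|y|\le x}1/f(y)$.)
* The kernel $K$ is an even density with $\int|z|K(z)\,dz<\infty$, and $K,K',K''$ are continuous and of bounded variation.
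* The cut-off is $U_n(x)=u(|x|/A_n-1)$, where $A_n\to\infty$ and $u$ is a $C^2$ function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.

Let $h=h_n$ be the bandwidth, $K_h(x)=K(x/h)/h$ and $e_i(\theta)=Y_i-\theta$. The criterion, equation (4) of PTW, is

$$\hat H_n(\theta)=-\frac1n\sum_{i=1}^nU_n[e_i(\theta)]\log f^\theta_{n,i}[e_i(\theta)], \tag{2}$$

where

$$f^\theta_{n,i}(y)=\frac1{2(n-1)}\sum_{j\ne i}\big\{K_h[y-e_j(\theta)]+K_h[y+e_j(\theta)]\big\}.$$

Terms with $U_n=0$ are read as zero. We shall see that $\hat H_n$ is finite and $C^2$ on an event of probability tending to one. On that event $\hat\theta^n$ is any measurable minimizer of $\hat H_n$ over $\Theta$; elsewhere its definition is immaterial.

By translation we take $\bar\theta=0$ until Section 4, and we fix an interval $I=[-D,D]\supset\Theta$. We write $\nabla$ for differentiation in $\theta$. The letter $c$ denotes constants depending only on $f,K,u,D$, and $n$ is always large enough. Note that $|U_n^{(s)}|\le cA_n^{-s}$ for $s=0,1,2$.

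The symmetrized residuals have density and entropy

$$\pi(y,\theta)=\tfrac12[f(y+\theta)+f(y-\theta)],\qquad H(\theta)=-\int\pi\log\pi\,dy .$$

The three steps proposed by PTW, following Jennrich (1969), are these.

**A)** $\sup_I|\hat H_n-H|\to0$ in probability, and $H$ is continuous with its only minimum at $0$.

**B)** $H$ is $C^2$, $\nabla^2H(0)=i(f)$, and $\sup_I|\nabla^2\hat H_n-\nabla^2H|\to0$ in probability.

**C)** $\sqrt n\,\nabla\hat H_n(0)=n^{-1/2}\sum_i\ell(\varepsilon_i)+o_p(1)$.

We first settle the statements about $H$. For a function $q$ on $\mathbb R$, put

$$p_q(x,\theta)=\tfrac12[q(x)+q(2\theta-x)],\qquad m_q(x,\theta)=-U_n(x-\theta)\log p_q(x,\theta).$$

Let $\Lambda=1+|\log f|$. Since $f$ is bounded and has finite entropy, $\int\Lambda f<\infty$ and $\Lambda^2f$ is bounded. Since $f(x)/2\le p_f\le c$, we have $|\log p_f(x,\theta)|\le c\Lambda(x)$.

**Lemma 1.** *The function $H$ is $C^2$, has its only minimum at $0$, and satisfies $\nabla^2H(0)=i(f)$. If $G_n(\theta)=\int m_f(x,\theta)f(x)\,dx$, then $G_n\to H$ and $\nabla^2G_n\to\nabla^2H$ uniformly on $I$.*

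*Proof.* Put $\Phi=\pi\log\pi$. We have $p_f(y+\theta,\theta)=\pi(y,\theta)$, and an even function of $y$ has the same integral against $f(y+\theta)$ as against $\pi$. Hence

$$G_n=-\int U_n\Phi\,dy,\qquad \int|\Phi|\,dy\le c,\qquad \sup_I|G_n-H|\le c\int_{|x|\ge A_n-D}\Lambda f\to0 .$$

By strict concavity of $-z\log z$, we have $H(\theta)\ge H(0)$, with equality only if $f(\cdot+\theta)=f(\cdot-\theta)$. A density cannot be periodic, so equality forces $\theta=0$.

With subscripts for partial derivatives, $\pi_{\theta\theta}=\pi_{yy}$. Therefore

$$\Phi_{yy}-\Phi_{\theta\theta}=\frac{\pi_y^2-\pi_\theta^2}{\pi}=\frac{f'(y+\theta)f'(y-\theta)}{\pi}=:\Gamma(y,\theta),$$

and two integrations by parts give

$$\nabla^2G_n=\int U_n\Gamma\,dy-\int U_n''\Phi\,dy .$$

The last integral is bounded by $cA_n^{-2}$. The inequality of arithmetic and geometric means, used twice, gives $2|\Gamma|\le(\ell^2f)(y+\theta)+(\ell^2f)(y-\theta)$. So the continuous functions $\nabla^2G_n$ converge uniformly on $I$ to $\int\Gamma\,dy$. As $G_n\to H$ uniformly, $H$ is $C^2$ and $\nabla^2H=\int\Gamma\,dy$. At $\theta=0$ this equals $i(f)$. ∎

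## 3 Adaptivity in the location model

**Theorem 1.** *Under the assumptions of Section 2, let $b_n=\sup_{|x|\le2A_n}1/f(x)$ and suppose that $h_nb_n\to0$.*

*(i) If $nh_n^3/\log n\to\infty$, then A holds and $\hat\theta^n\to\bar\theta$ in probability.*

*(ii) If $nh_n^7/\log n\to\infty$, then B and C also hold, and*

$$\sqrt n(\hat\theta^n-\bar\theta)=-\frac1{i(f)\sqrt n}\sum_{i=1}^n\ell(\varepsilon_i)+o_p(1)\ \xrightarrow{\mathrm d}\ \mathcal N\big(0,1/i(f)\big).$$

PTW take $B(2A_n+L)=n^\alpha$ and $h_n=1/(n^\alpha\log n)$. For any $L\ge0$ this gives $h_nb_n\le1/\log n$. Thus (i) covers their range $0<\alpha<1/3$, and (ii) covers their range $0<\alpha<1/7$.

As in PTW, the tuning is tied to the tails of $f$, but one choice serves a large class. For instance, $h_n=n^{-1/8}$ and $A_n=\log\log n$ work for every $f$ of Section 2 for which $\log(1/f)$ grows at most polynomially.

### The kernel estimates

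Set

$$k_i(x)=\frac1{n-1}\sum_{j\ne i}K_h(x-\varepsilon_j),\qquad g=K_h*f,\qquad \rho=hb_n,\qquad\delta=\sqrt{\frac{\log n}{nh}} .$$

Then (2) becomes

$$\hat H_n(\theta)=\frac1n\sum_{i=1}^n m_{k_i}(\varepsilon_i,\theta). \tag{3}$$

The hypotheses say that $\rho\to0$, with $\delta=o(h)$ in case (i) and $\delta=o(h^3)$ in case (ii). From $\int f=1$ we get $4A_n\le b_n$, so $h\to0$ and $A_n\le1/h\le n$.

The function $g$ is even, and it and its first three derivatives are bounded by $c$. Writing $g(x)-f(x)=\int[f(x-hz)-f(x)]K(z)\,dz$ and using $\|f'\|_1\le i(f)^{1/2}$, we obtain

$$\|g^{(s)}-f^{(s)}\|_\infty\le ch\quad(s=0,1,2),\qquad\|g-f\|_1\le ch. \tag{4}$$

The next bound is of a standard type. Its proof uses Bernstein's inequality (Boucheron et al., 2013, Chapter 2): a sum of independent centred variables, each bounded by $M$ and with total variance at most $V$, exceeds $z$ in absolute value with probability at most $2\exp\{-z^2/(2V+2Mz/3)\}$.

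**Lemma 2.** *In both cases of Theorem 1 there are events $\Omega_n$, with $\mathrm P(\Omega_n)\to1$, on which*

$$|k_i^{(s)}(x)-g^{(s)}(x)|\le c\,\delta h^{-s}\qquad(i\le n,\ \ s=0,1,2,\ \ |x|\le3A_n).$$

*Proof.* Fix $i$ and $s$, and let

$$N(x)=\sum_{j\ne i}K^{(s)}\Big(\frac{x-\varepsilon_j}h\Big)=(n-1)h^{s+1}k_i^{(s)}(x).$$

Its mean is $(n-1)h^{s+1}g^{(s)}(x)$. The assumptions on $K$ make $K^{(s)}$ bounded and integrable, so each term is bounded by $c$ and has variance at most $ch$. Since $\delta\to0$, Bernstein's inequality gives $|N(x)-\mathrm EN(x)|\le c\,nh\delta$ outside an event of probability $2n^{-6}$, for a suitable $c$. With probability $1-O(1/n)$ this holds for all $i$, all $s$ and all $O(n^4)$ points of a grid of mesh $n^{-3}$ in $[-3A_n,3A_n]$.

As $f$ is bounded, with probability $1-O(1/n)$ no two errors are within $n^{-3}$ of each other. When $x$ moves to the nearest grid point, the arguments $(x-\varepsilon_j)/h$ then sweep out disjoint intervals. So $N$ changes by at most the total variation of $K^{(s)}$, while $\mathrm EN$ changes by at most $cn^{-2}$. Both changes are $o(nh\delta)$. ∎

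The functions $m_q$ vanish outside the window $|x-\theta|\le2A_n$. Inside it, for $\theta\in I$, the points $x$ and $2\theta-x$ have the form $\theta\pm y$ with $|y|\le2A_n$. Both lie in $[-3A_n,3A_n]$ and at least one lies in $[-2A_n,2A_n]$, so $p_f\ge1/(2b_n)$. For $q=g$ or $q=k_i$, (4) and Lemma 2 give $|p_q-p_f|\le ch\le c\rho\,p_f$ on $\Omega_n$. Hence, on $\Omega_n$ and in the window,

$$\tfrac12p_f\le p_q\le2p_f,\qquad p_q\ge\frac1{4b_n}\ge h,\qquad|\log p_q|\le c\Lambda(x). \tag{5}$$

For $q=g$ these bounds are deterministic. For $q=k_i$ they show that $\hat H_n$ is finite and $C^2$ on $\Omega_n$.

### Steps A and B

We pass from (3) to $G_n$ by three replacements. If $p,\tilde p$ are positive functions of $\theta$, $d=\tilde p-p$ and $\lambda=\log(\tilde p/p)$, then $|\lambda|\le|d|/\min(p,\tilde p)$ and

$$\nabla\lambda=\frac{\nabla d-d\,\nabla p/p}{\tilde p},\qquad
\nabla^2\lambda=\frac{\nabla^2d-d\,\nabla^2p/p}{\tilde p}-\nabla\lambda\Big(\nabla\lambda+\frac{2\nabla p}p\Big). \tag{6}$$

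*Replacing $k_i$ by $g$.* Take $p=p_g$ and $\tilde p=p_{k_i}$. On $\Omega_n$ and in the window, both are at least $h$, and $|\nabla^sd|\le c\delta h^{-s}$. Thus $|\nabla^s\lambda|\le c\delta h^{-s-1}$, and by the product rule

$$|\nabla^s(m_{k_i}-m_g)|\le c\,\delta h^{-s-1}\qquad(s=0,1,2). \tag{7}$$

*Replacing the average by its mean.* Suppose that $\phi(x,\theta)$ is $C^1$ in $\theta$ with $|\phi|,|\nabla\phi|\le M$, and let $W(\theta)=n^{-1}\sum_i\phi(\varepsilon_i,\theta)-\int\phi f\,dx$. Both $W(\theta)$ and $\nabla W(\theta)$ are centred, with variance at most $M^2/n$. Hence

$$\mathrm E\sup_I|W|\le\mathrm E\int_I\Big(\frac{|W|}{2D}+|\nabla W|\Big)d\theta\le\frac{cM}{\sqrt n}.$$

By (5), this applies to $\phi=m_g$ with $M=c/h$. With $M=c/h^3$, it applies to the bracket in

$$\nabla^2m_g=\big[2U_n'(x-\theta)\nabla\log p_g-U_n(x-\theta)\nabla^2\log p_g\big]-U_n''(x-\theta)\log p_g .$$

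The last term is bounded by $cA_n^{-2}\Lambda(x)$. So, for $s=0$ and $s=2$,

$$\mathrm E\sup_I\Big|\frac1n\sum_i\nabla^sm_g(\varepsilon_i,\theta)-\int\nabla^sm_g\,f\,dx\Big|\le\frac c{\sqrt n\,h^{s+1}}+\frac c{A_n^2}. \tag{8}$$

*Replacing $g$ by $f$.* Take $p=p_f$ and $\tilde p=p_g$, and put $r=1+|\nabla p|/p$. In the window, (4)–(6) give

$$|\lambda|\le c\rho,\qquad|\nabla\lambda|\le c\rho r,\qquad|\nabla^2\lambda|\le c\rho r^2+cb_n|d|/p .$$

Here $\nabla p=f'(2\theta-x)$, and $2p$ exceeds both $f(x)$ and $f(2\theta-x)$. Therefore

$$\int(\nabla p/p)^2f\,dx\le4i(f),\qquad\int(|d|/p)f\,dx\le2\|g-f\|_1\le ch .$$

It follows that

$$\sup_I\int|\nabla^s(m_g-m_f)|\,f\,dx\le c\rho\qquad(s=0,1,2). \tag{9}$$

The right sides of (7)–(9) tend to zero for $s=0$ in case (i), and for $s=2$ in case (ii). With Lemma 1, this proves A and B.

### Step C

Assume case (ii). Let $\varphi_i(x)=\frac12[k_i(x)+k_i(-x)]$ and define

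$$w_i=\frac{U_n(\varepsilon_i)}{\varphi_i(\varepsilon_i)},\qquad R_i=U_n'(\varepsilon_i)\log\varphi_i(\varepsilon_i),$$

with both set to zero if $\varphi_i(\varepsilon_i)=0$. Note that $\varphi_i(\varepsilon_i)$ and $w_i$ depend only on $|\varepsilon_1|,\dots,|\varepsilon_n|$. On $\Omega_n$, differentiation of (3) gives

$$n\nabla\hat H_n(0)=\sum_iR_i+\frac1{n-1}\sum_i\sum_{j\ne i}w_iK_h'(\varepsilon_i+\varepsilon_j).$$

Since $K_h'$ is odd,

$$K_h'(\varepsilon_i+\varepsilon_j)=a_{ij}+a_{ji},\qquad\text{where}\quad a_{ij}=\tfrac12[K_h'(\varepsilon_i+\varepsilon_j)+K_h'(\varepsilon_i-\varepsilon_j)], \tag{10}$$

and $a_{ij}$ is odd in $\varepsilon_i$ and even in $\varepsilon_j$. Exchanging the indices in the terms $a_{ji}$ yields $n\nabla\hat H_n(0)=\sum_i(R_i+S_i+T_i)$, where

$$S_i=\frac{w_i}{n-1}\sum_{j\ne i}a_{ij}=w_i\varphi_i'(\varepsilon_i),\qquad T_i=\frac1{n-1}\sum_{j\ne i}w_ja_{ij}.$$

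Each of $R_i$, $S_i$, $T_i$ and $\ell(\varepsilon_i)$ is the sign of $\varepsilon_i$ times a function of $|\varepsilon_1|,\dots,|\varepsilon_n|$. Given these absolute values, the signs are independent and uniform. Put $Z_i=R_i+S_i+T_i-\ell(\varepsilon_i)$. Then $n^{-1/2}\sum_iZ_i$ has conditional mean zero and conditional variance $n^{-1}\sum_iZ_i^2$. By Chebyshev's inequality, for $t>0$,

$$\mathrm P\Big(\Big|\frac1{\sqrt n}\sum_iZ_i\Big|>t\Big)\le\mathrm E\min\Big(1,\frac1{nt^2}\sum_iZ_i^2\Big)\le\mathrm P(\Omega_n^c)+\frac{\max_i\|Z_i\|^2}{t^2}, \tag{11}$$

where $\|X\|^2=\mathrm E[X^2\mathbf 1_{\Omega_n}]$. It remains to show that $R_i$, $S_i-\ell(\varepsilon_i)$ and $T_i$ tend to zero in this seminorm. The bounds below do not depend on $i$.

*The term $R_i$.* By (5), $\|R_i\|^2\le cA_n^{-2}\int_{|x|\le2A_n}\Lambda^2f\le c/A_n\to0$.

*The term $S_i$.* Let $q=g$ or $q=\varphi_i$. On $\Omega_n$ and for $|x|\le2A_n$, (4) and Lemma 2 give $|q-f|+|q'-f'|\le ch$. Using (5) at $\theta=0$, we get

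$$\Big|\frac{q'}q-\ell\Big|=\frac{|q'-f'-\ell\,(q-f)|}q\le c\rho(1+|\ell|). \tag{12}$$

Hence $\|S_i-\ell(\varepsilon_i)\|^2\le c\rho^2+c\int_{|x|>A_n}\ell^2f\to0$.

*The term $T_i$.* Put $v=U_n/g$ and $T_i^0=(n-1)^{-1}\sum_{j\ne i}v(\varepsilon_j)a_{ij}$. By (5) and Lemma 2, we have $|v|\le c/h$, and $|w_j-v(\varepsilon_j)|\le c\delta/h^2$ on $\Omega_n$. Given $\varepsilon_i$, the $a_{ij}$ with $j\ne i$ are i.i.d. and bounded by $c/h^2$, and their mean absolute value is at most $\|f\|_\infty\|K_h'\|_1\le c/h$. Therefore

$$\|T_i-T_i^0\|^2\le\frac{c\delta^2}{h^4}\Big(\frac1{h^2}+\frac1{nh^4}\Big)\to0,\qquad\operatorname{Var}(T_i^0\mid\varepsilon_i)\le\frac c{nh^6}\to0 .$$

The function $vf$ is even, $C^1$ and compactly supported. So $\mathrm E(T_i^0\mid\varepsilon_i)=[K_h'*(vf)](\varepsilon_i)=(K_h*\psi)(\varepsilon_i)$, where

$$\psi=(vf)'=\frac fg\Big[U_n'+U_n\Big(\ell-\frac{g'}g\Big)\Big].$$

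By Jensen's inequality, (12) and the bound $f\le2g$ on $[-2A_n,2A_n]$,

$$\int(K_h*\psi)^2f\le\int(K_h*\psi^2)f=\int\psi^2g\le c(A_n^{-2}+\rho^2)\to0 .$$

Thus $\|T_i\|\to0$, and C follows from (11).

### Conclusion of the proof

Step A gives $\hat\theta^n\to0$ in probability. In case (ii), with probability tending to one, $\hat\theta^n$ is interior to $\Theta$ and

$$0=\nabla\hat H_n(\hat\theta^n)=\nabla\hat H_n(0)+\hat\theta^n\int_0^1\nabla^2\hat H_n(t\hat\theta^n)\,dt .$$

By B the integral tends in probability to $i(f)>0$, and C gives the stated expansion. The variables $\ell(\varepsilon_i)$ are centred with variance $i(f)$, so the central limit theorem completes the proof of Theorem 1. ∎

**Remark.** PTW phrase their open step as the convergence of $n^{-1/2}\sum_iw_ik_i'(\varepsilon_i)$ to $\mathcal N(0,i(f))$. The difficulty they identify is that $k_i'$ is not odd, and this is what (10) resolves. Since $K_h'(\varepsilon_i-\varepsilon_j)=a_{ij}-a_{ji}$, their statistic equals $n^{-1/2}\sum_i(S_i-T_i)$. Inequality (11) with $Z_i=S_i-T_i-\ell(\varepsilon_i)$ therefore proves their formulation too, under the conditions of (ii).

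## 4 Adaptivity in nonlinear regression with replications

Now let $\Theta$ be a compact subset of a Euclidean space, with $\bar\theta$ in its interior. At each of finitely many design points $X^j$ we make $n_j$ observations $\eta_j(\bar\theta)+\varepsilon$, where $\eta_j(\theta)=\eta(\theta,X^j)$ is a known $C^2$ function. The errors are i.i.d. with density $f$, and $n_j/n\to\xi^j>0$. As in PTW, assume that $\eta_j(\theta)=\eta_j(\bar\theta)$ for all $j$ implies $\theta=\bar\theta$, and that

$$\mathbf M_F=i(f)\sum_j\xi^j\,\nabla\eta_j(\bar\theta)\nabla\eta_j(\bar\theta)^\top$$

is positive definite.

Let $\hat H^j$ be the criterion (2) for the $j$th sample. Let $\hat\eta^j$ minimize it over a compact interval whose interior contains $\eta_j(\Theta)$. The following result covers the two-stage estimator of PTW, and also their one-stage estimator when each entropy is estimated by (2).

**Corollary 1.** *Suppose in addition that the conditions of Theorem 1(ii) hold for each sample. If $\hat\theta^n$ minimizes over $\Theta$ either*

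$$\sum_j\xi^j[\eta_j(\theta)-\hat\eta^j]^2\qquad\text{or}\qquad\sum_j\xi^j\hat H^j[\eta_j(\theta)],$$

*then $\sqrt n(\hat\theta^n-\bar\theta)\xrightarrow{\mathrm d}\mathcal N(\mathbf 0,\mathbf M_F^{-1})$.*

*Proof.* Up to a constant factor, both criteria have the form $Q(\theta)=\sum_j\xi^jQ_j[\eta_j(\theta)]$, with $Q_j(z)=i(f)(z-\hat\eta^j)^2/2$ or $Q_j=\hat H^j$. The $Q_j$ are independent. Write $z_j=\eta_j(\bar\theta)$. In either case Theorem 1 shows that:

* $Q_j$ converges uniformly in probability to a continuous function minimized only at $z_j$;
* $Q_j''$ converges uniformly in probability to a continuous function equal to $i(f)$ at $z_j$;
* $\sqrt{n_j}\,Q_j'(z_j)\xrightarrow{\mathrm d}\mathcal N(0,i(f))$.

The first property and identifiability give consistency. The third gives $\sqrt n\,\nabla Q(\bar\theta)\xrightarrow{\mathrm d}\mathcal N(\mathbf 0,\mathbf M_F)$. By the second and third,

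$$\nabla^2Q=\sum_j\xi^j\big[Q_j''(\eta_j)\nabla\eta_j\nabla\eta_j^\top+Q_j'(\eta_j)\nabla^2\eta_j\big]$$

tends to $\mathbf M_F$ in probability, uniformly on any sequence of balls shrinking to $\bar\theta$. The expansion that concluded the proof of Theorem 1 now applies. ∎

Designs without replications are not treated here. Neither are the integral form of the entropy estimate, or the untruncated criteria with data-driven bandwidth that PTW use in their simulations.
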